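\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hom}{\textsc{HomALB}}
\newcommand{\Ineq}{\textsc{IneqALB}}
\newcommand{\Case}[1]{\paragraph{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{krule}{Reduction Rule}

\begin{document}

\title{Systems of Linear Inequalities Parameterized Above Tight Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gutin, Kim, Szeider and Yeo (J. Comput. Syst. Sci. 77, 2011) proved that \textsc{Linear Ordering} is fixed-parameter tractable above half of the total weight $W$. We ask what happens when its constraints $x_i<x_j$ are replaced by arbitrary linear inequalities. For strict homogeneous inequalities of rank $r$, no two of them parallel, we satisfy weight $W/2+r/4$ in polynomial time. This is tight and extends the Poljak--Turz\'{\i}k bound for acyclic subdigraphs. Deciding whether weight $W/2+k$ can be satisfied is in XP for all systems, and has a polynomial kernel for strict homogeneous systems with bounded coefficients. It becomes W[1]-hard if either homogeneity or boundedness is dropped.
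\end{abstract}

\section{Introduction}

A problem with input $I$ and parameter $k$ is \emph{fixed-parameter tractable} if it can be solved in time $f(k)|I|^{O(1)}$ for a computable function $f$, and it belongs to XP if time $|I|^{f(k)}$ suffices. A \emph{kernel} is an equivalent instance, computed in polynomial time, whose size is bounded in terms of $k$. We refer to \cite{Cygan} for these notions, for W[1]-hardness and for the Exponential Time Hypothesis (ETH). When a maximization problem guarantees a certain value on every instance, Mahajan, Raman and Sikdar \cite{MRS} advocate taking the gain over this value as the parameter.

A basic example is \textsc{Linear Ordering}. Given a digraph with positive integral arc weights of total $W$, we look for an acyclic subdigraph of weight at least $W/2+k$. Gutin, Kim, Szeider and Yeo \cite{GKSY} obtained a kernel with $O(k^2)$ arcs. They cancel opposite arcs, note that reversing an ordering negates its gain, and bound the second moment of the gain from below. Later work gave a kernel with $O(k)$ vertices \cite{KW}. Moreover, by a theorem of Poljak and Turz\'{\i}k \cite{PT}, a connected oriented graph with $n$ vertices and $m$ arcs has an acyclic subdigraph with at least $m/2+(n-1)/4$ arcs, and the unweighted problem is fixed-parameter tractable even above this bound \cite{CGJ,EM,MPSS}.

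Now write an arc $ij$ as the inequality $x_j-x_i>0$. A set of arcs is acyclic exactly when its inequalities have a common real solution. Opposite arcs become opposite inequalities, and reversal becomes the map $x\mapsto -x$. Thus the first two steps of \cite{GKSY} do not need a digraph. This suggests the following question. \emph{How hard is it to satisfy weight $W/2+k$ in an arbitrary system of linear inequalities, and how much more than $W/2$ is guaranteed once nothing cancels?}

The underlying optimization problem is \textsc{Maximum Feasible Subsystem}. It includes finding a linear classifier with the fewest errors and computing halfspace depth. Weight $W/2$ is easy to reach \cite{AK}, while reaching $(1/2+\epsilon)W$ is NP-hard even on almost feasible systems \cite{GR}. The problem has been parameterized by the number of variables \cite{GKR}, by the number of violated inequalities \cite{GMM} and, for difference constraints, by structural parameters such as treewidth \cite{Fichte}. We know of no earlier study of the parameterization above $W/2$.

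The third step of \cite{GKSY} does not carry over, since there are arbitrarily large systems in two variables in which nothing cancels and the best gain is $1/2$. We work instead with intersections of the boundary hyperplanes. The second moment returns once the coefficients are bounded.

In Section \ref{secHom}, we consider strict homogeneous systems. We show that if the system has rank $r$ and no two inequalities are parallel, then weight $W/2+r/4$ can be satisfied in polynomial time, and that this is tight. For a connected oriented graph $r=n-1$, and we recover the Poljak--Turz\'{\i}k bound. The role of graph connectivity is taken over by the Sylvester--Gallai theorem. The existence of such a solution can also be deduced from a theorem of Bonnice and Edelstein \cite{BE}, as we explain in Remark~1. Our proof is different. It gives an algorithm, and it remains valid for oriented matroids.

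In Section \ref{secKer}, we assume in addition that the coefficients are integers of absolute value at most $B$. We obtain a kernel with fewer than $4k$ variables and $O(B^2k^{5/2}\sqrt{\log(2Bk)})$ inequalities.

In Section \ref{secGen}, we allow arbitrary right hand sides, and both strict and non-strict inequalities. We show that a gain of $k$ is always witnessed by a subsystem of rank at most $2k$. This gives an algorithm of running time $(2m+1)^{4k}|I|^{O(1)}$ for $m$ inequalities in any number of variables.

In Section \ref{secHard}, we prove that neither assumption of Section \ref{secKer} can be dropped. The problem is W[1]-hard for homogeneous systems with large coefficients, and for inhomogeneous systems with all entries in $\{-1,0,1\}$. In both cases two variables per inequality suffice, and under ETH the exponent of our algorithm is optimal up to a constant factor. Section \ref{secd} lists some open problems.

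\section{Geometric and Probabilistic Tools}

We write $[m]=\{1,\ldots,m\}$ and put $\sgn 0=0$. The first lemma is the dual form of the Sylvester--Gallai theorem; see, e.g., \cite{BM}.

\begin{lemma}\label{lemSG}
Consider finitely many distinct hyperplanes through the origin of a real vector space, whose intersection has codimension at least $3$. Then two of them meet in a subspace that is contained in no third one.
\end{lemma}

A random variable $X$ is \emph{symmetric} if $X$ and $-X$ are equally distributed. The next lemma is Lemma 1 of \cite{GKSY}.

\begin{lemma}\label{lemSym}
A symmetric random variable $X$ with finite second moment is at least $\sqrt{\E(X^2)}$ with positive probability.
\end{lemma}

We also need Sheppard's classical formula, familiar from \cite{GW}.

\begin{lemma}\label{lemShep}
If $u,v\in\R^n$ are unit vectors and $g$ is a standard Gaussian vector, then $\E(\sgn\ip{u}{g}\sgn\ip{v}{g})=\frac{2}{\pi}\arcsin\ip{u}{v}$.
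\end{lemma}

\section{Homogeneous Systems}\label{secHom}

We begin with the direct generalization of \textsc{Linear Ordering}.

\begin{quote}
\textsc{Homogeneous Inequalities Above Tight Lower Bound} (\Hom)\nopagebreak

\emph{Instance:} A system $S$ of inequalities $\ip{a_j}{x}>0$, $j\in[m]$, with $a_j\in\Z^n\setminus\{0\}$ and positive integral weights $w_j$, and a positive integer $k$.\nopagebreak

\emph{Parameter:} The integer $k$.\nopagebreak

\emph{Question:} Does some $x\in\R^n$ satisfy inequalities of total weight at least $W/2+k$, where $W=\sum_j w_j$?
\end{quote}

The \emph{rank} of $S$ is the rank of the matrix $A$ with rows $a_j$. Let $H_j$ be the hyperplane $\ip{a_j}{x}=0$, let $Z(x)=\{j: x\in H_j\}$, and call $x$ \emph{generic} if $Z(x)=\emptyset$. For $J\subseteq[m]$ define
\[
X_J(x)=\sum_{j\in J}w_j\sgn\ip{a_j}{x},\qquad X=X_{[m]}.
\]
Note that $X_J(-x)=-X_J(x)$. For $x,y\in\R^n$ let $x\circ y=Nx+y$, where $N$ is so large that $N|\ip{a_j}{x}|>|\ip{a_j}{y}|$ for all $j\notin Z(x)$. For integral vectors we take $N=1+\max_j|\ip{a_j}{y}|$. Then $Z(x\circ y)=Z(x)\cap Z(y)$ and
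\begin{equation}\label{eqcomp}
X(x\circ y)=X(x)+X_{Z(x)}(y).
\end{equation}

\begin{lemma}\label{lemGen}
For every $x$ there is a point that satisfies weight at least $(W+X(x))/2$, and for integral $x$ it can be found in polynomial time. The maximum weight that can be satisfied is $(W+\max X)/2$.
\end{lemma}
\begin{proof}
Each $H_j$ contains at most $n-1$ of the points $(1,s,\ldots,s^{n-1})$, $s\in[mn]$, so one of these points, $y$ say, is generic. Both $x\circ y$ and $x\circ(-y)$ are generic, and by (\ref{eqcomp}) the average of $X$ over the two is $X(x)$. It remains to note that any point $z$ satisfies weight at most $(W+X(z))/2$, with equality if $z$ is generic.
\end{proof}

Hence the answer to \Hom{} is \textsc{yes} if and only if $\max X\ge 2k$. We use real analogues of two reduction rules from \cite{GKSY}.

\begin{krule}\label{rulePar}
Let $a_i=\lambda a_j$, where $i\neq j$ and $w_i\ge w_j$. Delete inequality $j$ and replace $w_i$ by $w_i+w_j\sgn\lambda$. If the new weight is $0$, delete inequality $i$ as well.
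\end{krule}

\begin{krule}\label{ruleRank}
Choose a maximal linearly independent set of columns of $A$, and set the variables of all other columns to $0$.
\end{krule}

Rule \ref{rulePar} does not change the function $X$. Rule \ref{ruleRank} preserves the column space of $A$, and hence the values taken by $X$ and the linear relations among the rows. So neither rule affects the answer. We call $S$ \emph{reduced} if no two rows are parallel. Every subsystem of a reduced system is reduced.

The following lemma finds a point that gains something and still lies on enough hyperplanes for an induction.

\begin{lemma}\label{lemDesc}
Let $S$ be reduced and of rank $r\ge1$. In polynomial time we can find an integral $x$ such that $X(x)\ge1$ and the rows $a_j$, $j\in Z(x)$, have rank at least $r-2$.
\end{lemma}
\begin{proof}
By Rule \ref{ruleRank} we may assume that $n=r$. A \emph{flat} is $\R^n$ or an intersection of some of the $H_j$. The \emph{walls} of a flat $U$ are the distinct subspaces $U\cap H_j$ with $U\not\subseteq H_j$. They are flats themselves, and since $A$ has rank $n$, their intersection is $\{0\}$. The \emph{chambers} of $U$ are the components of the complement of the walls in $U$.

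For each wall $K$ fix a linear form $\ell_K$ on $U$ with kernel $K$. On $U$, each form $\ip{a_j}{x}$ is zero or a multiple of one $\ell_K$. Collecting terms, we compute integers $c_K$ such that
\begin{equation}\label{eqwall}
X(x)=\sum_K c_K\sgn\ell_K(x)\qquad\text{for all }x\in U.
\end{equation}
Crossing $K$ at a point on no other wall changes $X$ by $\pm2c_K$. So $X$ vanishes identically on $U$ if and only if all $c_K$ are zero. Otherwise we call $U$ \emph{active}. Activity can thus be tested in polynomial time, and $\R^n$ is active because $S$ is reduced and nonempty. We claim the following:

\emph{Every active flat $U$ of dimension at least $3$ has an active wall.}

Suppose that $X$ vanishes on all walls of $U$. Let two chambers have a common facet in a wall $K$, and let $p$ be a point of this facet on no other wall. Since $X(p)=0$, equation (\ref{eqwall}) shows that $X$ equals $c_K$ on one of the two chambers and $-c_K$ on the other. Any two chambers are joined by a sequence of such steps, and every wall contains a facet of some chamber. Hence there is a number $c$ such that $|X|=c$ on every chamber and $|c_K|=c$ for every wall $K$. As $U$ is active, $c>0$.

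By Lemma \ref{lemSG} there are distinct walls $K,K'$ such that no third wall contains $K\cap K'$. Choose $q\in K\cap K'$ on no third wall. Again $X(q)=0$, so the walls other than $K$ and $K'$ contribute a total of $0$ to (\ref{eqwall}) near $q$. In one of the four chambers around $q$, each of $K$ and $K'$ contributes $+c$. There $X=2c$, a contradiction. This proves the claim.

Starting from $\R^n$, we pass to an active wall as long as the dimension is at least $3$. Each flat is stored as a set of rows defining it, so all numbers have polynomial length. We arrive at an active flat $U$ of dimension $1$ or $2$. It has at most $2m$ chambers, and $X$ is nonzero on one of them. We pick an integral point $x$ in such a chamber and negate it if necessary, so that $X(x)\ge1$. The rows $a_j$ with $U\subseteq H_j$ have rank $n-\dim U\ge r-2$, and their indices belong to $Z(x)$.
\end{proof}

This gives the first main result.

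\begin{theorem}\label{thBound}
Given a reduced homogeneous system of rank $r$, we can find in polynomial time a point that satisfies weight at least
\[
\frac W2+\frac12\Big\lceil\frac r2\Big\rceil\ \ge\ \frac W2+\frac r4 .
\]
The first bound is tight for every $r$.
\end{theorem}
\begin{proof}
By Lemma \ref{lemGen} it suffices to find an integral $z$ with $X(z)\ge\lceil r/2\rceil$. We use induction on $r$, the case $r=0$ being trivial. Take $x$ from Lemma \ref{lemDesc}. The subsystem indexed by $Z(x)$ is reduced and has rank at least $r-2$. Its rank is less than $r$, since $X(x)\ne0$ implies that some row is not orthogonal to $x$. By induction we find $y$ with $X_{Z(x)}(y)\ge\lceil r/2\rceil-1$, and by (\ref{eqcomp}) we may take $z=x\circ y$. Lemma \ref{lemDesc} is called at most $r$ times, always on a subset of the original rows, and each composition adds polynomially many bits.

For tightness, take the system of $\lfloor r/2\rfloor$ disjoint directed triangles, with one further disjoint arc if $r$ is odd, and give all arcs weight $1$.
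\end{proof}

Integrality of the $a_j$ was used only for the running time, so the theorem has the following geometric form. Let $P$ be a set of $m$ points in $\R^d$, and let $o\notin P$ be such that the vectors $p-o$, $p\in P$, span $\R^d$. If $o$ lies on no segment between two points of $P$, then some closed halfspace with $o$ on its boundary contains at most $m/2-d/4$ points of $P$. No general position is needed.

\medskip\noindent\textbf{Remark 1.} Bonnice and Edelstein \cite{BE} deduced from a theorem of Hansen \cite{Hansen} that among pairwise non-parallel real vectors of rank at least $2t-1$ there are $t$ independent ones whose span contains none of the others. Together with Lemma \ref{lemEsc} below, this gives another proof that the point in Theorem \ref{thBound} exists. We know of no polynomial-time method for finding such vectors when the dimension is unbounded. The step in Lemma \ref{lemDesc} that excludes $|X|\equiv c$ is close to the work of Yagi and Yoshinaga \cite{YY}, who use the Sylvester--Gallai theorem to study two-valued sums of sign functions.

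\medskip\noindent\textbf{Remark 2.} Our argument uses only the signs of the forms. It can be read in any oriented matroid, with covectors for points, composition for $\circ$, contractions for flats, their parallel classes for walls and their topes for chambers. Tope graphs are connected, every parallel class separates two adjacent topes, and Lemma \ref{lemSG} holds \cite[Section 4.2 and Proposition 6.1.1]{OM}. Hence every simple oriented matroid of rank $r$ on $m$ elements has a tope with at least $m/2+r/4$ positive entries. The route of Remark 1 is not available here, as Hansen's theorem is only conjectured for oriented matroids; see \cite{GK}.

\section{Bounded Coefficients}\label{secKer}

Theorem \ref{thBound} bounds the rank of a reduced \textsc{no}-instance, but not its size. Take an odd number of pairwise non-parallel vectors in the upper half-plane, sort them by angle, negate every second one and use weights $1$. The partial sums of $1-1+\cdots+1$ are $0$ and $1$, so $X=\pm1$ at all generic points.

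Suppose now that all coefficients have absolute value at most $B$. The example above can have $\Omega(B^2)$ inequalities, and we show that this dependence on $B$ is the worst possible, up to a logarithmic factor. Following \cite{GKSY}, we turn $X$ into a random variable, here by evaluating it at a standard Gaussian vector. Let $W^{(2)}=\sum_jw_j^2$.

The next lemma is in the spirit of Alexander's discrepancy bounds for well-separated points \cite{Alexander}. Isolating the tail of the arcsine series is a device used by Hsieh and Kothari \cite{HK} for \textsc{MaxCut}.

\begin{lemma}\label{lemVar}
If $S$ is reduced and nonempty, then
\[
\E(X^2)\ge\frac{W^{(2)}}{6\pi B^2\sqrt{n\ln(2m)}}.
\]
\end{lemma}
\begin{proof}
Let $u_j=a_j/\|a_j\|$ and fix $i\ne j$. The matrix with rows $a_i,a_j$ has rank $2$. Its nonzero columns, $q$ in number, fall into at least two parallel classes, so at least $q-1$ of its $2\times2$ minors are nonzero integers. By Lagrange's identity,
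\begin{equation}\label{eqangle}
1-\ip{u_i}{u_j}^2\ge\frac{q-1}{\|a_i\|^2\|a_j\|^2}\ge\frac{q-1}{B^4q^2}\ge\frac1{2B^4n}.
\end{equation}

For $|t|\le1$ we have $\arcsin t=\sum_{\ell\ge0}\gamma_\ell t^{2\ell+1}$, where $\gamma_\ell=\binom{2\ell}{\ell}4^{-\ell}/(2\ell+1)$. By Lemma \ref{lemShep},
\[
\E(X^2)=\frac2\pi\sum_{\ell\ge0}\gamma_\ell Q_\ell,\qquad
Q_\ell=\sum_{i,j}w_iw_j\ip{u_i}{u_j}^{2\ell+1}.
\]
Each $Q_\ell$ is nonnegative, being the squared norm of $\sum_jw_ju_j^{\otimes(2\ell+1)}$.

Let $L=\lceil2B^4n\ln(2m)\rceil\le4B^4n\ln(2m)$. For $\ell\ge L$ and $i\neq j$, inequality (\ref{eqangle}) gives $|\ip{u_i}{u_j}|^{2\ell+1}\le1/(2m)$. As $W^2\le mW^{(2)}$, we obtain
\[
Q_\ell\ge W^{(2)}-\frac{W^2}{2m}\ge\frac{W^{(2)}}2\qquad(\ell\ge L).
\]
For $\ell\ge1$ we have $\binom{2\ell}{\ell}4^{-\ell}\ge1/(2\sqrt\ell)$, so $\gamma_\ell\ge\ell^{-3/2}/6$ and $\sum_{\ell\ge L}\gamma_\ell\ge1/(3\sqrt L)$. Therefore $\E(X^2)\ge W^{(2)}/(3\pi\sqrt L)$, and the lemma follows.
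\end{proof}

\begin{theorem}\label{thKer}
\Hom{} with coefficients of absolute value at most $B$ admits a kernel with at most $4k-2$ variables and total weight $O(B^2k^{5/2}\sqrt{\log(2Bk)})$, whose coefficients obey the same bound $B$.
\end{theorem}
\begin{proof}
Apply Rule \ref{rulePar} exhaustively and then Rule \ref{ruleRank}. Neither rule introduces new coefficients. If the system becomes empty, the answer is \textsc{no}. Otherwise it is reduced and has rank $n$. If $n\ge4k-1$, the answer is \textsc{yes} by Theorem \ref{thBound}. If
\[
(W^{(2)})^2\ge6000\,B^4k^4n\lceil\log_2(2m)\rceil,
\]
then $\E(X^2)\ge4k^2$ by Lemma \ref{lemVar}, because $(24\pi)^2<6000$. Since $X$ is symmetric, Lemma \ref{lemSym} gives $\max X\ge2k$, and the answer is again \textsc{yes}.

In the remaining case $n\le4k-2$ and
\[
m\le W\le W^{(2)}=O\big(B^2k^{5/2}\sqrt{\log(2m)}\big).
\]
This forces $\log(2m)=O(\log(2Bk))$, and the bound on $W$ follows.
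\end{proof}

\noindent\textbf{Remark 3.} If each inequality has at most $s$ variables, then $q\le2s$ in (\ref{eqangle}), and we may use $2s$ in place of $n$ in Lemma \ref{lemVar}. For constant $s$ and $B$ the kernel then has $O(k^2\sqrt{\log(2k)})$ inequalities.

\section{General Systems}\label{secGen}

We now remove all restrictions on the inequalities.

\begin{quote}
\textsc{Linear Inequalities Above Tight Lower Bound} (\Ineq)\nopagebreak

\emph{Instance:} A system of $m$ inequalities, each of the form $\ip{a_j}{x}>b_j$ or $\ip{a_j}{x}\ge b_j$, with $a_j\in\Z^n\setminus\{0\}$, $b_j\in\Z$ and a positive integral weight $w_j$, and a positive integer $k$.\nopagebreak

\emph{Parameter:} The integer $k$.\nopagebreak

\emph{Question:} Does some $x\in\R^n$ satisfy inequalities of total weight at least $W/2+k$?
\end{quote}

For $J\subseteq[m]$, let $Y_J(x)$ be the weight of the inequalities of $J$ satisfied by $x$ minus the weight of those violated, and let $Y=Y_{[m]}$. The answer is \textsc{yes} if and only if $\max Y\ge2k$. There is no symmetry any more. Nor does large rank force a gain, as the system $x_i>1$, $-x_i>1$, $i\in[n]$, shows.

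The \emph{rank} of $F\subseteq[m]$ is the rank of its rows. We call $F$ \emph{closed} if no $a_j$ with $j\notin F$ lies in the span of these rows. The inequalities outside a closed set can be neutralized.

\begin{lemma}\label{lemEsc}
Given a closed set $F$ and a rational point $x$, we can find in polynomial time a point $x'$ with $Y(x')\ge Y_F(x)$.
\end{lemma}
\begin{proof}
We may assume that $F\ne[m]$. Let $V$ be the subspace orthogonal to the rows of $F$. No $a_j$ with $j\notin F$ is orthogonal to all of $V$. Working in a basis of $V$ as in the proof of Lemma \ref{lemGen}, we find an integral $d\in V$ with $\ip{a_j}{d}\neq0$ for all $j\notin F$. Let $t>\max_j|\ip{a_j}{x}-b_j|$. The points $x+td$ and $x-td$ agree with $x$ on the inequalities of $F$, and each other inequality is satisfied by exactly one of them. Hence $Y(x+td)+Y(x-td)=2Y_F(x)$.
\end{proof}

Taking $F=\emptyset$ shows that $W/2$ is a lower bound, and the preceding example shows that it is tight. The next lemma says that a small gain can always be located in a closed set of small rank. It is related to the elimination argument for equations over $\mathrm{GF}(2)$ in \cite{CGJKR}.

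\begin{lemma}\label{lemWit}
If $Y(x)\ge h$ for an integer $h\ge0$, then $Y_F(x)\ge h$ for some closed set $F$ of rank at most $h$.
\end{lemma}
\begin{proof}
Start with the closed set $F=\emptyset$, and suppose that at some stage $Y_F(x)<h$. Let $F_1,\ldots,F_p$ be the closed sets that contain $F$ and whose rank exceeds that of $F$ by one. The sets $F_i\setminus F$ partition $[m]\setminus F$, so
\[
\sum_{i=1}^p\big(Y_{F_i}(x)-Y_F(x)\big)=Y(x)-Y_F(x)>0.
\]
The terms are integers, so one of them is at least $1$. Replace $F$ by the corresponding $F_i$. After at most $h$ replacements we have $Y_F(x)\ge h$.
\end{proof}

\begin{theorem}\label{thXP}
\Ineq{} can be solved, and a solution found if one exists, in time $(2m+1)^{4k}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lemEsc} and \ref{lemWit}, the answer is \textsc{yes} if and only if $\max Y_F\ge2k$ for some closed set $F$ of rank at most $2k$. Each such set is determined by at most $2k$ rows, so we can list them all by trying at most $(m+1)^{2k}$ choices.

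For a fixed $F$, the value $Y_F(x)$ depends only on the signs of $\ip{a_j}{x}-b_j$, $j\in F$. The possible sign patterns are the faces of an arrangement of at most $m$ hyperplanes in dimension at most $2k$. Their number is at most $\sum_{i\le2k}2^i\binom mi\le(2m+1)^{2k}$. We list them, with a rational point for each, by inserting the hyperplanes one at a time and testing the three extensions of each current pattern by linear programming. If one of these points has $Y_F(x)\ge2k$, Lemma \ref{lemEsc} turns it into a solution.
\end{proof}

Applying this algorithm to the kernel of Theorem \ref{thKer}, we decide \Hom{} in time $(2Bk)^{O(k)}+|I|^{O(1)}$.

\section{Hardness}\label{secHard}

We encode choices by narrow intervals for the ratio of two variables. It is convenient to pass through an auxiliary problem.

\begin{quote}
\textsc{Prescribed Differences}\nopagebreak

\emph{Instance:} A loopless digraph with $k$ arcs, and for each arc $uv$ a nonempty set $P_{uv}$ of integers of absolute value at most $M$.\nopagebreak

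\emph{Question:} Are there integers $z_v$ such that $z_v-z_u\in P_{uv}$ for every arc $uv$?
\end{quote}

\begin{lemma}\label{lemWin}
\textsc{Prescribed Differences} reduces in polynomial time to \Hom{} with parameter $k$. The system has $2\sum|P_{uv}|$ inequalities, each of weight $1$ and with two variables, and its coefficients are $O(k^2(M+1)^2)$.
\end{lemma}
\begin{proof}
Let $R=8k(M+1)^2$, and for an integer $p$ let
\[
\alpha_p=1+\frac{p-1/(4k)}R,\qquad\beta_p=1+\frac{p+1/(4k)}R .
\]
For $|p|\le M$ the intervals $[\alpha_p,\beta_p]$ are pairwise disjoint and consist of positive numbers. Introduce a variable $x_v$ for each vertex. For each arc $uv$ and each $p\in P_{uv}$ take the pair of inequalities
\[
x_v-\alpha_px_u>0,\qquad\beta_px_u-x_v>0,
\]
multiplied by $4kR$ to make the coefficients integral.

The two left hand sides sum to $(\beta_p-\alpha_p)x_u$. So the pair contributes a positive amount to $X$ only if $x_u>0$ and $x_v/x_u\in[\alpha_p,\beta_p]$, and this happens for at most one $p$. Thus each arc contributes at most $2$ in total. It contributes exactly $2$ if and only if
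\begin{equation}\label{eqwin}
x_u>0\quad\text{and}\quad\alpha_p<x_v/x_u<\beta_p\quad\text{for some }p\in P_{uv}.
\end{equation}
Indeed, under (\ref{eqwin}) all other pairs of the arc contribute $0$. Hence $X(x)\ge2k$ if and only if (\ref{eqwin}) holds for all $k$ arcs.

Suppose that the integers $z_v$ exist, and put $x_v=e^{z_v/R}$. For an arc $uv$ and $p=z_v-z_u$ we have $|x_v/x_u-1-p/R|\le p^2/R^2<1/(4kR)$. So (\ref{eqwin}) holds.

Conversely, let (\ref{eqwin}) hold for every arc $uv$, with the value $p_{uv}$. Then all variables that occur are positive. Write $x_v/x_u=1+t/R$, so that $|t-p_{uv}|<1/(4k)$ and $|t|\le M+1$. Since $|R\ln(1+t/R)-t|\le t^2/R\le1/(8k)$, we get
\[
|R\ln x_v-R\ln x_u-p_{uv}|<\frac3{8k}.
\]
Sum this along a cycle of the underlying multigraph, with signs given by the directions of the arcs. The logarithms cancel, and the cycle has at most $k$ arcs. So the signed sum of the $p_{uv}$ is an integer of absolute value less than $1$, that is, zero. Therefore there are integers $z_v$ with $z_v-z_u=p_{uv}$ for all arcs.
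\end{proof}

\begin{theorem}\label{thHard}
The following hold even if all inequalities are strict, have weight $1$ and contain at most two variables.
\begin{enumerate}
\item[(1)] \Hom{} is {\rm W[1]}-hard, even with coefficients written in unary.
\item[(2)] Under ETH, \Hom{} cannot be solved in time $f(k)|I|^{o(k)}$.
\item[(3)] \Ineq{} with all coefficients and right hand sides in $\{-1,0,1\}$ is {\rm W[1]}-hard, and under ETH it cannot be solved in time $f(k)|I|^{o(k)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Case 1.} We reduce from the W[1]-hard problem of finding a clique of size $\kappa$ in a graph $G$ on $[N]$. We may assume that $G$ has an edge. Let $\lambda(v)=v+2Nv^2$. For $u\neq v$, the nonzero number $\lambda(v)-\lambda(u)$ determines $v-u$ by its residue modulo $2N$. It then determines $v^2-u^2$, and so both $u$ and $v$.

Take the digraph on $\{0,\ldots,\kappa\}$ with arcs $ij$ for all $i<j$. Put
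\[
P_{0j}=\{\lambda(v):v\in[N]\},\qquad P_{ij}=\{\lambda(v)-\lambda(u):u,v\text{ adjacent in }G\}\quad(i\ge1).
\]
The arcs leaving $0$ force $z_j=z_0+\lambda(v_j)$ for some vertices $v_1,\ldots,v_\kappa$. The other arcs say exactly that these vertices are distinct and pairwise adjacent. Here $k=\binom{\kappa+1}2$ and $M\le3N^3$, so Lemma \ref{lemWin} gives coefficients polynomial in $N$ and $\kappa$.

\Case{Case 2.} We use the splitting argument known from the lower bound for $k$-\textsc{Sum} \cite{PW}. By the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT, ETH gives an $\epsilon>0$ such that \textsc{Subset Sum} with $N$ numbers of $O(N)$ bits cannot be solved in time $O(2^{\epsilon N})$.

Fix $k\ge2$ and split the numbers into $k$ groups of size at most $\lceil N/k\rceil$. Let $P_i$ be the set of subset sums of the $i$th group, with the target subtracted when $i=1$. Assign $P_1,\ldots,P_k$ to the arcs of a directed $k$-cycle. This instance of \textsc{Prescribed Differences} is solvable exactly when some $p_i\in P_i$ sum to zero, that is, when the target is a subset sum. Lemma \ref{lemWin} produces an instance of size $2^{N/k}N^{O(1)}$, in time polynomial in this size. For a sufficiently large constant $k$, an algorithm of running time $f(k)|I|^{o(k)}$ would thus solve \textsc{Subset Sum} in time $O(2^{\epsilon N})$.

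\Case{Case 3.} Given a graph $G$, take the inequalities $x_v>0$ and $-x_v>-1$ for each vertex $v$, and $x_u-x_v>1$ and $x_v-x_u>1$ for each edge $uv$. A vertex contributes $2$ to $Y$ if $0<x_v<1$, and $0$ otherwise. An edge contributes $-2$ if $|x_u-x_v|\le1$, and $0$ otherwise.

Let $T=\{v:0<x_v<1\}$, let $e(T)$ be the number of edges inside $T$, and let $\alpha(G)$ be the independence number of $G$. Deleting one end of each edge inside $T$ leaves an independent set, so
\[
Y(x)\le2(|T|-e(T))\le2\alpha(G).
\]
Equality holds if we give the value $1/2$ to the vertices of a maximum independent set and the values $3,5,7,\ldots$ to the others. So the optimum is $W/2+\alpha(G)$, and the answer is \textsc{yes} if and only if $\alpha(G)\ge k$. Both assertions now follow from the corresponding ones for \textsc{Independent Set} \cite{Cygan}.
\end{proof}

\section{Discussions}\label{secd}

The bound $W/2+r/4$, known for oriented graphs, holds for all reduced homogeneous systems and needs no graph structure. Fixed-parameter tractability is more delicate. It extends to homogeneous systems with bounded coefficients, and fails, unless $\mathrm{FPT}=\mathrm{W[1]}$, once either condition is dropped.

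Three questions remain open. First, Theorem \ref{thBound} is itself a tight lower bound, so one may parameterize above $W/2+r/4$. For unweighted oriented graphs this problem is fixed-parameter tractable \cite{CGJ,MPSS}. In general it is W[1]-hard by Theorem \ref{thHard}, since the new parameter is smaller than $k$. We do not know whether it is in XP. Second, the weighted form of the Poljak--Turz\'{\i}k theorem has the weight of a minimum spanning tree in place of $n-1$. We have not proved the corresponding statement, in which $r$ is replaced by the minimum weight of a basis of the rows. Third, we do not know whether the exponent $5/2$ in Theorem \ref{thKer} can be lowered to $2$, as it can for sparse inequalities up to a logarithmic factor.

\end{document}
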